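# VISE: Resolution Limits for Overlapping Smooth Surfaces in Coherent 3D Lidar Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent lidar pixel can receive light from several surfaces. Model-based reconstruction tries to separate them despite speckle, noise, and aperture blur, but existing theory does not say how well this can be done.

In this paper, we study $K\ge2$ surfaces of smoothness $\beta>1$ that may cross, touch, or coincide. We assume a periodic Gaussian speckle model, unknown reflectivities bounded above and below, a large aperture of half-width $N$, and $K<M\le4N$ laser frequencies. For two surfaces, we determine the minimax depth error at every noise level and number of looks, up to constant factors in the error and in the noise level. The error has two super-resolution regimes, a signal threshold, and a floor of order $N^{-\beta}$. Without detector noise, one speckled look at three frequencies attains the floor. For $K\ge3$ and $\beta\ge K-2$, our bounds match whenever noise dominates an explicit aperture term. We also prove that the two-surface law does not extend unchanged to three or more surfaces.

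## I. Introduction

Coherent lidar forms a 3D image from holograms recorded at a sequence of laser frequencies. The aperture sets the nominal cross-range resolution, and the bandwidth sets the nominal range resolution. Allen, Rabb, Buzzard, and Bouman [1] showed experimentally that an aperture model combined with a 3D prior sharpens these images. Their volumetric formulation allows several surfaces in one pixel. This raises the question of how finely any algorithm can resolve such surfaces.

Three difficulties interact. Nearby surfaces interfere with random amplitudes. A tilted surface spreads over a range of depths within one pixel, so it resembles several surfaces and produces speckle-induced range error [2], [3]. Finally, pooling neighboring pixels requires knowledge of the shapes being estimated.

Minimax theory for coherent imaging [4], [5] treats reflectivities that are bounded away from zero, which excludes a volume that is empty between surfaces. The algorithm in [6] uses the exact aperture likelihood, but it addresses 2D reflectivity.

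The closest resolution results concern a single line of sight. Lee [7] found the Cramér–Rao scaling for clustered frequencies, and Batenkov, Goldman, and Yomdin [8] found minimax rates under bounded noise. Heinrich and Kahn [9] and Wu and Yang [10] established the exponent $1/(4K-2)$ for finite mixtures. Zhu and Bamler [11] studied two scatterers in a radar tomography pixel. In these models the depths do not vary across a blurred image.

In this paper, we introduce the Varying-filter Intersection Surface Estimator (VISE) and prove the following for the model of Section II:

- the minimax rate for two surfaces, with no separation condition and no logarithmic gap;
- the corresponding rate for $K\ge3$, when $\beta\ge K-2$ and noise dominates an explicit aperture term;
- for $\beta\ge2$, a signal threshold below which the minimax error is of the order of the whole depth range;
- an additional obstruction for $K\ge3$, in which subpixel relief on one surface hides the positions of two others.

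VISE combines two classical ideas. The first is Prony's annihilating filter [12]. The second is common-band filtering from radar interferometry [13], [14]. We let the filter follow the candidate surfaces and reduce the aperture after filtering. A correct candidate then nearly cancels the realized speckle field, so speckle does not have to be averaged away.

## II. Background

### A. Forward Model

Write $e(u)=e^{2\pi iu}$, and let $\mathbb T^2=[-\frac12,\frac12]^2$ with periodic boundary. Depth is measured in units of the unambiguous range. Surface $j$ has depth $h_j(x)$ and reflectivity $r_j(x)$. Look $\ell=1,\dots,L$ consists of

$$y_\ell(k,t)=\sum_{j=1}^K\int_{\mathbb T^2}e(-k\cdot x-th_j(x))\sqrt{r_j(x)}\,dW_{j\ell}(x)+\sigma\eta_\ell(k,t)\tag{1}$$

for $k\in\Omega$ and $t=0,\dots,M-1$. The $W_{j\ell}$ are standard circular complex white noises, the $\eta_\ell(k,t)$ are $\mathrm{CN}(0,1)$, and all are independent. The known aperture $\Omega\subset\mathbb Z^2$ satisfies

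$$\{|k|_\infty\le N/2\}\subset\Omega\subset\{|k|_\infty\le N\},$$

which includes circular and square pupils. This is the continuum form of the model in [1], with reflectivity concentrated on $K$ graphs. A pixel has width of order $1/N$, and a range cell has depth $1/M$.

### B. Scenes and Error

Fix $K\ge2$, $\beta>1$, and $B>0$. The Hölder–Zygmund seminorm $|g|_\beta$ is the least constant for which every difference of $g$ of order $\lfloor\beta\rfloor+1$ and step $v$ is bounded by $|g|_\beta|v|^\beta$. Let $\mathcal H$ be the set of continuous periodic $h$ with $\|h\|_\infty\le1/8$ and $|h|_\beta\le B$.

A *scene* consists of $h_1,\dots,h_K\in\mathcal H$ and measurable $r_j$ with values in $[1/2,2]$. An estimator returns a finite nonempty set $\hat H(x)$ of depths at each $x$. The minimax error is

$$\mathcal R=\inf_{\hat H}\ \sup_{\text{scenes}}\ \sup_x\ \mathbb E\,d_H\big(\hat H(x),\{h_1(x),\dots,h_K(x)\}\big),$$

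where $d_H$ is Hausdorff distance. This loss penalizes both missed and spurious surfaces.

Throughout, $K<M\le4N$, $L\ge1$, $\sigma\ge0$ is known, and $N\ge N_0$. The constants $N_0,c,C$, and those implicit in $\asymp$, depend only on $K,\beta,B$.

### C. Standard Facts

- **(F1)** On a square of side $\lambda\le1$, $g$ is within $C|g|_\beta\lambda^\beta$ of a polynomial of degree at most $\beta$. On that square, $\lambda\sup|\nabla g|\le C(\sup|g|+|g|_\beta\lambda^\beta)$ [15], [16].
- **(F2)** If $q$ is such a polynomial and $E$ is a measurable subset of a square $Q$, then $\sup_Q|q|\le(8|Q|/|E|)^\beta\sup_E|q|$ [17].
- **(F3)** The functions on the unit square with $\|g\|_\infty+|g|_\beta\le1$ can be covered by $\exp(Cu^{-2/\beta})$ uniform balls of radius $u$ [18].
- **(F4)** Each $h\in\mathcal H$ is a sum $\sum_{i\ge0}h^{(i)}$ of real trigonometric polynomials with degree at most $2^i$ and $\|h^{(i)}\|_\infty\le C2^{-i\beta}$ [16].
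- **(F5)** For Hermitian $G$ and standard Gaussian $\eta$, $\mathbb P(|\eta^*G\eta-\operatorname{tr}G|>u)\le2\exp(-c\min\{u^2/\|G\|_F^2,\ u/\|G\|\})$ [19].

## III. VISE

In this section, we construct the estimate at $x=0$. Other points are handled by translation. Fix a target accuracy $\varepsilon=\lambda_*^\beta$, where $\lambda_*\le1$ is a power of two. For a small constant $c_0\le1/(K+1)$, set

$$m=\max\{1,\lfloor c_0\min(M,1/\varepsilon)\rfloor\},\qquad[u]=\min(1,mu).$$

### A. Annihilating Filters

For $g\in\mathcal H$, let $\tilde g$ be the sum of the terms in (F4) with $2^i\le c_1N$, where $c_1$ is a small constant. Then $\|g-\tilde g\|_\infty\le CN^{-\beta}$. For a candidate $f=(f_1,\dots,f_K)\in\mathcal H^K$, define

$$A_f(x,z)=\prod_{i=1}^K\Big(1-\frac1m\sum_{\tau=1}^me\big(\tau(\tilde f_i(x)-z)\big)\Big)=\sum_{\tau=0}^{Km}a_\tau(x)e(-\tau z).$$

For $|z|\le1/8$,

$$|A_f(x,z)|\asymp\prod_i\big[\,|\tilde f_i(x)-z|\,\big].\tag{2}$$

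For the lower bound, use the imaginary part of a factor when $m|\tilde f_i-z|\le1/4$, and its real part otherwise.

At a dyadic scale $\lambda\le1$, put $\langle x\rangle=1+|x|/\lambda$, $p=2\beta+1$, and $Q_\lambda=[-\lambda/2,\lambda/2]^2$. Fix an integer $P\ge Kp/2+1$, and define the window

$$\chi(x)=\prod_{i=1}^2\Big(\frac{\lambda\sin(\pi x_i/\lambda)}{\sin\pi x_i}\Big)^{2P}.$$

It has degree at most $P/\lambda$, and its Fourier coefficients are nonnegative and sum to one. Also, $\chi\ge c$ on $Q_\lambda$ and $\chi\le C\langle x\rangle^{-Kp-2}$ on $\mathbb T^2$.

Let $y_{\ell,t}(x)=\sum_{k\in\Omega}y_\ell(k,t)e(k\cdot x)$. Let $T_fy$ be the vector of Fourier coefficients, on the reduced aperture $\Lambda=\{|k|_\infty\le N/8\}$, of all the functions

$$\chi\sum_\tau a_\tau y_{\ell,t+\tau},\qquad1\le\ell\le L,\quad0\le t<M-Km.$$

The score of $f$ is its residual energy, corrected for noise:

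$$\Gamma(f)=\frac{\|T_fy\|^2-\sigma^2\|T_f\|_F^2}{Z},\qquad Z=LMN^2\lambda^2.$$

### B. Summary of VISE

A low score indicates that a candidate covers every true surface, but the candidate may also contain spurious surfaces. VISE therefore keeps only those surfaces that all low-scoring candidates approximately share.

Distances at scale $\lambda$ are measured in the norm

$$\|g\|_\lambda=\sup_{x\in\mathbb T^2}|g(x)|\langle x\rangle^{-p}.$$

Note that $|g(0)|\le\|g\|_\lambda\le\|g\|_{2\lambda}$. For each $\lambda$ and $w$, fix in advance a maximal $w$-separated set $\mathcal N_{\lambda,w}\subset\mathcal H$. The constants $A,c_2,\delta$ are chosen in Appendix A, and $A'=2^\beta(A+2)+1$.

**Algorithm 1 (VISE).** Initialize $\mathcal G_2=\{0\}$. For $\lambda=1,\frac12,\dots,\lambda_*$:

1. Let $D$ be the least power of two that is at least $\lambda^\beta+\operatorname{diam}\mathcal G_{2\lambda}$. Set
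$$\Delta=[\lambda^\beta],\quad U=[D]/\Delta,\quad V=\Delta^KU,\quad w=\delta\Delta U^{2-K}/m,\quad\theta=c_2V^2/32.$$
2. Let $\mathcal C$ consist of the members of $\mathcal N_{\lambda,w}$ within $A'\lambda^\beta$ of $\mathcal G_{2\lambda}$.
3. Let $\mathcal M=\{f\in\mathcal C^K:\Gamma(f)\le\min_{\mathcal C^K}\Gamma+\theta\}$.
4. Let $\mathcal G'=\{g\in\mathcal C:\min_i\|g-f_i\|_\lambda\le(A+1)\lambda^\beta\text{ for all }f\in\mathcal M\}$.
5. If $\mathcal G'$ is nonempty and within Hausdorff distance $2A'\lambda^\beta$ of $\mathcal G_{2\lambda}$, set $\mathcal G_\lambda=\mathcal G'$. Otherwise set $\mathcal G_\lambda=\mathcal G_{2\lambda}$.

Output $\hat H(0)=\{g(0):g\in\mathcal G_{\lambda_*}\}$.

VISE never estimates the reflectivities. It is a finite search, and we make no claim about its running time.

## IV. Resolution Theory

In this section, we bound the minimax error from both sides using one function of the system parameters.

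**Definition 1 (Information).** For $0<\varepsilon\le1$, let $\mu=\min(M,1/\varepsilon)$ and

$$J(\varepsilon)=LMN^2\varepsilon^{2/\beta}\min\Big\{\frac{(\mu\varepsilon)^{2K}}{\sigma^2},\ \frac{\mu(\mu\varepsilon)^{4K-2}}{\sigma^4}\Big\},$$

with $J=\infty$ if $\sigma=0$. Let $\varepsilon_*(\kappa)=\inf\{\varepsilon:J(\varepsilon)\ge\kappa\}$, with value $1$ if this set is empty. The *aperture term* is

$$\varepsilon_K=M^{-1}(MN^{-\beta})^{1/(K-1)}.$$

In particular, $\varepsilon_2=N^{-\beta}$.

**Theorem 1 (Resolution limit).** Under the assumptions of Section II:

(i) If $\beta\ge K-2$, then VISE with a suitable target accuracy gives $\mathcal R\le C(\varepsilon_K+\varepsilon_*(C))$.

(ii) For all $K\ge2$ and $\beta>1$, $\mathcal R\ge c(N^{-\beta}+\varepsilon_*(c))$.

Thus, for two surfaces and every $\beta>1$,

$$c\big(N^{-\beta}+\varepsilon_*(c)\big)\le\mathcal R\le C\big(N^{-\beta}+\varepsilon_*(C)\big).$$

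*Proof.* See Appendices A and B. ∎

One might expect that $\varepsilon_K$ could always be replaced by $N^{-\beta}$. This is false.

**Theorem 2 (Three or more surfaces).** Let $K\ge3$ and $\kappa\ge1$. Take $M=K+1$, $\sigma=1$, and $L=\lceil\kappa N^{\beta(4K-2)}\rceil$. There is $c_\kappa>0$ such that, for all sufficiently large $N$,

$$\varepsilon_*(\kappa)\le N^{-\beta}\qquad\text{but}\qquad\mathcal R\ge c_\kappa N^{-\beta+(\beta-1)/(6K-6)}.$$

*Proof.* See Appendix C. ∎

## V. Results

We now evaluate these bounds. Put

$$S=M/\sigma^2,\qquad n=LN^2M^{-2/\beta}.$$

Up to constants, $S$ is the signal-to-noise ratio of a pixel after range compression. The number $n$ counts speckle cells, over all looks, in a patch where each surface is polynomial to within one range cell. It is large because $M\le4N$ and $\beta>1$.

### A. Above the Threshold

For $\varepsilon\le1/M$,

$$J(\varepsilon)=\min\{nS(M\varepsilon)^{2K+2/\beta},\ nS^2(M\varepsilon)^{4K-2+2/\beta}\}.$$

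If $nS^2\ge C$, then both values of $\varepsilon_*$ in Theorem 1 have the order of

$$\varepsilon_{\rm noise}=\frac1M\Big((nS)^{-\frac1{2K+2/\beta}}+(nS^2)^{-\frac1{4K-2+2/\beta}}\Big).$$

For $K=2$, we obtain $\mathcal R\asymp N^{-\beta}+\varepsilon_{\rm noise}$. Taking $\sigma=0$, $L=1$, and $M=3$ gives error of order $N^{-\beta}$. This is smaller than the depth spread $1/N$ of a tilted surface within one pixel, and no number of additional looks improves its order.

For $K\ge3$ and $\beta\ge K-2$, we obtain $\mathcal R\asymp\varepsilon_{\rm noise}$ whenever $\varepsilon_K=O(\varepsilon_{\rm noise})$. This condition holds if $\beta\ge2$ and $LS^2=O(N^2)$, because then $M\varepsilon_K=O(N^{-1/(K-1)})$ and $nS^2=O(N^4)$.

For example, take $\beta=2$, $M=N$, $L=1$, and $\sigma=1$, so that a range cell has depth $N^{-1}$.

| Surfaces | 2 | 3 | 4 |
|---|---|---|---|
| Order of minimax error | $N^{-7/5}$ | $N^{-14/11}$ | $N^{-6/5}$ |

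### B. Below the Threshold

If $nS^2<c$, then $J(\varepsilon)=nS^2(M\varepsilon)^{2/\beta-1}$ for $\varepsilon\ge1/M$. Hence

$$\mathcal R\asymp\begin{cases}1,&\beta\ge2,\\ \min\{1,\ M^{-1}(nS^2)^{-\beta/(2-\beta)}\},&1<\beta<2,\ K\le3.\end{cases}$$

For $\beta\ge\max(2,K-2)$, a constant-factor change in signal strength therefore moves the error from the order of the whole depth range to less than one range cell.

## VI. Conclusion

We determined the resolution limit for two smooth surfaces in model (1). We obtained the same law for more surfaces when $\beta\ge K-2$ and noise dominates $\varepsilon_K$.

Two cases remain open. For $K\ge3$, Theorem 2 shows that the two-surface law needs a correction, but we have not shown that $\varepsilon_K$ is the best one. For $\beta<K-2$, we have proved only lower bounds.

## Appendix A: Proof of Theorem 1(i)

We begin with two lemmas. The first describes the local geometry of $\mathcal H$.

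**Lemma 1.** There is $A\ge1$ with the following properties.

(a) Let $g$ be a difference of two members of $\mathcal H$, with $\|g\|_\lambda>A\lambda^\beta$. Then $|g|\ge2\|g\|_\lambda/A$ on $Q_\lambda$, except on a set of area less than $\lambda^2/(2K)$.

(b) If $h\in\mathcal H$ and $w\le\lambda^\beta$, then at most $\exp(C\lambda^2w^{-2/\beta})$ members of $\mathcal N_{\lambda,w}$ lie within $2A'\lambda^\beta$ of $h$.

*Proof.* Let $E\subset Q_\lambda$ have area at least $\lambda^2/(2K)$, and let $1\le R\le1/\lambda$. For any difference $g$, take the polynomial given by (F1) on $Q_{R\lambda}$. Bound it on $Q_\lambda$ by (F2), and then on $Q_{R\lambda}$ at the cost of a factor $CR^\beta$. This gives

$$\sup_{Q_{R\lambda}}|g|\le CR^{2\beta}\big(\sup_E|g|+\lambda^\beta\big).\tag{3}$$

Hence $\|g\|_\lambda\le C'(\sup_E|g|+\lambda^\beta)$ for some $C'\ge1$. With $A=4C'$, taking $E$ to be the exceptional set in (a) would give a contradiction.

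For (b), apply (3) to $g=f-h$ with $E=Q_\lambda$. After rescaling $Q_{R\lambda}$ to the unit square, $g$ has norm and seminorm at most $CR^{2\beta}\lambda^\beta$. By (F3), these functions have a cover of radius $cwR^p$ with log-cardinality at most $C(\lambda^\beta/wR)^{2/\beta}$. Sum this bound over dyadic $R$. Two functions that share a ball for every $R$ are less than $w$ apart in $\|\cdot\|_\lambda$. ∎

The second lemma shows that almost no light from outside $\Omega$ is needed to compute the residual on $\Lambda$.

**Lemma 2.** If $c_0$ and $c_1$ are small enough, then for all $f\in\mathcal H^K$,

$$\sum_\tau\sum_{|k|_\infty\ge N/4}|\hat a_\tau(k)|\le CN^{-K\beta-3}.$$

*Proof.* Put $N'=c_1N$, $\gamma=(\beta-1)/2$, and $Y=\gamma\log N'/(2\pi N')$. Since $\log u/u$ decreases for $u\ge3$, we have $\exp(2\pi2^iY)\le C2^{i\gamma}$ whenever $2^i\le N'$. Give one coordinate of $x$ the imaginary part $\pm Y$. Bernstein's inequality and (F4) give

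$$|\operatorname{Im}\tilde f_j|\le CY\sum_i2^{i(1-\beta+\gamma)}\le C_1Y,$$

where $C_1$ does not depend on $c_1$. Choose $c_0$ so that $2C_1Km\le N/4$.

The $a_\tau$ are combinations of functions $e(\sum_j\tau_j\tilde f_j)$ with $0\le\tau_j\le m$, and the total absolute weight is $2^K$. For $|k|_\infty\ge N/4$, a contour shift bounds the $k$th coefficient of each such function by

$$\exp\big(-2\pi Y(|k|_\infty-C_1Km)\big)\le\exp(-\pi Y|k|_\infty).$$

The sum over these $k$ is at most $CN^2(N')^{-\gamma/(8c_1)}$. Taking $c_1$ small completes the proof. ∎

*Proof of Theorem 1(i).* It suffices to show that VISE has expected error at most $C\varepsilon$ when

$$J(\varepsilon)\ge\kappa\quad\text{and}\quad\varepsilon\ge\kappa\varepsilon_K\tag{4}$$

for a large constant $\kappa$. Indeed, $J$ increases on $(0,1/M]$, the product $M\varepsilon_K$ tends to zero as $N\to\infty$, and rounding $\varepsilon$ to the form $\lambda_*^\beta$ changes $J$ by a bounded factor. If $\varepsilon_*(C)=1$, the claim is trivial.

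We fix $\delta<1$ before $\kappa$. Since $1\le U\le1/\Delta$ and $\Delta\ge m\varepsilon$, condition (4) implies

$$c\delta\kappa N^{-\beta}\le w\le\lambda^\beta,\qquad N\lambda_*\ge\kappa^{1/\beta}.\tag{5}$$

For large $\kappa$, it follows that $\|g-\tilde g\|_\infty\le w$ on $\mathcal H$ and that $\chi$ has degree at most $N/8$.

Let $I_\lambda$ be the event that $\mathcal G_\lambda$ and $\{h_j\}$ are within Hausdorff distance $(A+2)\lambda^\beta$ in $\|\cdot\|_\lambda$. The event $I_2$ always holds. We will prove

$$\mathbb P(I_{2\lambda}\setminus I_\lambda)\le C\exp(-(\lambda/\lambda_*)^2).\tag{6}$$

On $I_{2\lambda}$ we have $D\asymp\lambda^\beta+\operatorname{diam}\{h_j\}$, so $D$ takes one of boundedly many deterministic values. Fix one of them. The components of every candidate then belong to the deterministic set of net points within $2A'\lambda^\beta$ of some $h_j$. We bound probabilities for all tuples $f$ from that set. Let $f^*_j$ be a net point within $w$ of $h_j$. On $I_{2\lambda}$, we have $f^*\in\mathcal C^K$.

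Say that $f$ *misses* if some $h_j$ is farther than $A\lambda^\beta$ from every $f_i$.

*Step 1: The residual field.* Write $y=v+\sigma\eta$ and $\mathcal E(f)=\|T_fv\|^2/Z$. If $\Omega$ were all of $\mathbb Z^2$, block $(\ell,t)$ of $T_fv$ would be

$$\xi_{\ell,t}(k)=\sum_j\int\chi(x)A_f(x,h_j(x))\,e(-k\cdot x-th_j(x))\sqrt{r_j(x)}\,dW_{j\ell}(x),\quad k\in\Lambda.$$

Every block has the same covariance, namely the Toeplitz matrix on $\Lambda$ with symbol

$$b(x)=\chi(x)^2\sum_jr_j(x)|A_f(x,h_j(x))|^2.$$

By Lemma 2, each entry of $T_fv-\xi$ has standard deviation at most $CN^{-K\beta-3}$. Since $V\ge N^{-K\beta}$ and $\lambda\ge1/N$, we get $\mathbb E\|T_fv-\xi\|^2\le CZV^2N^{-4}$. This vector is Gaussian, so

$$\|T_fv-\xi\|^2\le\delta^2ZV^2\tag{7}$$

except with probability $2\exp(-c\delta^2N^4)$.

*Step 2: Candidates that miss.* Suppose $f$ misses. Choose $j$ to maximize $d=\min_i\|h_j-f_i\|_\lambda$, and let $d'$ be the diameter of $\{h_1,\dots,h_K\}$. Some true surface is at least $d'/2$ from $h_j$, and some $f_i$ is within $d$ of that surface. For this $i$,

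$$\|h_j-f_i\|_\lambda\ge\max(d,\ d'/2-d)\ge cD.$$

Every other component is farther than $A\lambda^\beta$ from $h_j$. Lemma 1(a), (2), and (5) now give

$$b\ge b_0:=c\Delta^{2K-2}[D]^2=cV^2$$

on a set $E\subset Q_\lambda$ of area at least $\lambda^2/2$.

The Toeplitz matrix with symbol $1_E$ has eigenvalues $\alpha_i\in[0,1]$ with sum $|\Lambda||E|$. Therefore

$$\mathbb E\exp(-\|\xi_{\ell,t}\|^2/b_0)\le\prod_i(1+\alpha_i)^{-1}\le\exp(-|\Lambda||E|/2).$$

By convexity, the same bound holds for the average of $\|\xi_{\ell,t}\|^2$ over the blocks, regardless of their dependence. There are at least $LM/(K+1)$ blocks. Markov's inequality gives $\|\xi\|^2\ge c_2ZV^2$ except with probability $\exp(-c(N\lambda)^2)$. This defines $c_2$, independently of $\delta$. With (7) and small $\delta$, we obtain $\mathcal E(f)\ge8\theta$.

*Step 3: The candidate $f^*$.* By (2),

$$|A_{f^*}(x,h_j(x))|\le Cmw[D]^{K-1}\langle x\rangle^{Kp}=C\delta V\langle x\rangle^{Kp}.$$

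Thus $b\le b_1\langle x\rangle^{-4}$ with $b_1=C\delta^2V^2$. The block covariance has norm at most $b_1$ and trace at most $Cb_1(N\lambda)^2$. Hence

$$\mathbb E\exp\big(\|\xi_{\ell,t}\|^2/(2b_1)\big)\le\exp(C(N\lambda)^2).$$

Convexity and Markov's inequality give $\|\xi\|^2\le C\delta^2ZV^2$ except with probability $\exp(-(N\lambda)^2)$. We now fix $\delta$ so small that this and (7) imply $\mathcal E(f^*)\le\theta/4$.

*Step 4: Detector noise.* Decompose $\Gamma(f)=\mathcal E(f)+\Gamma_1(f)+\Gamma_2(f)$, where

$$\Gamma_1(f)=\frac{2\sigma}Z\operatorname{Re}\langle T_fv,T_f\eta\rangle,\qquad\Gamma_2(f)=\frac{\sigma^2}Z\big(\|T_f\eta\|^2-\|T_f\|_F^2\big).$$

Since $|A_f|\le2^K$, we have $\|T_f\|\le2^K$. Given $v$, the term $\Gamma_1(f)$ is Gaussian with variance at most $C\sigma^2\mathcal E(f)/Z$. So

$$|\Gamma_1(f)|\le\mathcal E(f)/2+\theta/8\tag{8}$$

except with probability $2\exp(-cZ\theta/\sigma^2)$.

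Corresponding factors of $A_f$ and $A_{f^*}$ differ in $L^2(dz)$ by at most $C[D]\langle x\rangle^p/\sqrt m$. Telescoping the product and applying Parseval's identity gives

$$\|T_f-T_{f^*}\|_F^2\le LM|\Lambda|\iint\chi^2|A_f-A_{f^*}|^2\,dz\,dx\le CZ\Delta^2U^2/m.$$

Apply (F5) to $T_f^*T_f-T_{f^*}^*T_{f^*}$. We find that

$$|\Gamma_2(f)-\Gamma_2(f^*)|\le\theta/8\tag{9}$$

except with probability

$$2\exp\Big(-c\min\Big\{\frac{Z\theta}{\sigma^2},\frac{Zm\theta^2}{\sigma^4\Delta^2U^2}\Big\}\Big)\le2\exp\big(-cU^2J(\varepsilon)(\lambda/\lambda_*)^2\big).$$

If $\sigma=0$, then (8) and (9) always hold.

*Step 5: Union bound.* Each exceptional event above has probability at most $C\exp(-cX)$, where

$$X=\min\{(N\lambda)^2,\ \kappa U^2(\lambda/\lambda_*)^2\}.$$

By Lemma 1(b), the logarithm of the number of tuples is at most $C\lambda^2w^{-2/\beta}$. By (5), this is at most $C\kappa^{-2/\beta}(N\lambda)^2$. By the definition of $w$ and the assumption $\beta\ge K-2$, it is also at most

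$$C(\lambda/\lambda_*)^2U^{2(K-2)/\beta}\le C(\lambda/\lambda_*)^2U^2.$$

For large $\kappa$, all of the bounds therefore hold simultaneously, except with the probability on the right of (6).

When they hold, the shifted score $\Gamma'=\Gamma-\Gamma_2(f^*)$ satisfies

$$\Gamma'(f^*)\le\theta/2,\qquad\Gamma'(f)\ge\mathcal E(f)/2-\theta/4\quad\text{for all }f.$$

Thus $f^*\in\mathcal M$, and no member of $\mathcal M$ misses. The first fact puts every member of $\mathcal G'$ within $(A+2)\lambda^\beta$ of a true surface. The second puts every $f^*_j$ in $\mathcal G'$. The algorithm then accepts $\mathcal G'$, and $I_\lambda$ holds. This proves (6).

If the first failure occurs at scale $\lambda$, step 5 of the algorithm limits the final error to $C\lambda^\beta$. The expected error is therefore at most

$$C\varepsilon+C\sum_{\lambda\ge\lambda_*}\lambda^\beta e^{-(\lambda/\lambda_*)^2}\le C\varepsilon.\qquad∎$$

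## Appendix B: Proof of Theorem 1(ii)

We use the following form of Le Cam's two-point bound. Suppose two scenes have single-look covariances $\Sigma_0$ and $\Sigma_1$, and put $G=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. If $L\|G\|_F^2\le1/4$, their Kullback–Leibler divergence is

$$L\big(\operatorname{tr}G-\log\det(I+G)\big)\le L\|G\|_F^2\le1/4.$$

Then $\mathcal R$ is at least a constant times the distance between their depth sets at any point.

Fix a smooth $\psi$ with $0\le\psi\le1$ that equals one on $[-\frac12,\frac12]^2$ and is supported in $(-1,1)^2$.

**Lemma 3.** Consider scenes with constant $r_j$ and $h_j=z_j+u_j\cos(2\pi(2N+1)x_1)$. Their signal covariance is block diagonal in $k$, with identical blocks

$$\int e(-(t-t')z)\,d\nu(z),\qquad\nu=\sum_jr_j\operatorname{Law}(h_j(x)),$$

where $x$ is uniform on $\mathbb T^2$. Consequently, $\mathcal R\ge cN^{-\beta}$.

*Proof.* The covariance entries are $\sum_jr_j\int e(-(k-k')\cdot x-(t-t')h_j(x))\,dx$. Since $|k-k'|_\infty\le2N$, periodicity makes them vanish unless $k=k'$. The two scenes with all $z_j=0$ and with all $u_j=cN^{-\beta}$ or all $u_j=-cN^{-\beta}$ have the same data law. Their depths at $x=0$ differ by $2cN^{-\beta}$. ∎

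The next lemma uses moment matching, as in [9], [10].

**Lemma 4.** If $N^{-\beta}\le\varepsilon\le1/M$ and $J(\varepsilon)\le c$, then $\mathcal R\ge c\varepsilon$.

*Proof.* Fix distinct nodes $z_j\in(-1/16,1/16)$ with weights $p_j=1$. The map from weights and nodes to the moments of orders $0,\dots,2K-1$ has an invertible confluent Vandermonde Jacobian. Hence there is a smooth curve $(p_j(s),z_j(s))$ through this point along which only the last moment changes. For small $s\ne0$ the nodes must move, since otherwise the first $K$ moments would fix the weights.

Compare the constant scene $h_j=\varepsilon z_j$, $r_j=1$ with

$$h_j(x)=\varepsilon z_j(s(x)),\qquad r_j(x)=p_j(s(x)),\qquad s(x)=s_0\psi(2x/\varepsilon^{1/\beta}).$$

For a small constant $s_0$, this is a scene, and the two depth sets at $0$ are at least $c\varepsilon$ apart.

Put $\Delta=M\varepsilon$ and $v(z)=\sigma^{-1}(e(-t\varepsilon z))_{t<M}$, so that $\|v^{(i)}\|\le\sqrt S(2\pi\Delta)^i$. Define

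$$F_s=\sum_jp_j(s)v(z_j(s))v(z_j(s))^*,\qquad G_s=(I+F_0)^{-1/2}(F_s-F_0)(I+F_0)^{-1/2}.$$

Taylor expansion of $vv^*$ through degree $2K-2$ gives $\|G_s\|_F\le CS\Delta^{2K-1}$.

For a second bound, write $v=q+u$, where $q$ is the polynomial of degree less than $K$ that interpolates $v$ at the $z_j$. Then $\|u\|\le C\sqrt S\Delta^K$ on $[-1,1]$. Also $\|(I+F_0)^{-1/2}q\|\le C$ there, because $q(z)$ is a bounded combination of the $v(z_j)$. The terms $qq^*$ have degree at most $2K-2$ and cancel in $F_s-F_0$. Hence

$$\|G_s\|_F\le C(\sqrt S\Delta^K+S\Delta^{2K}).$$

The hypotheses imply $\min(S\Delta^{2K},S^2\Delta^{4K-2})\le1$, and so $S\Delta^{2K}\le1$. Combining the two bounds gives $\|G_s\|_F^2\le C\min(S\Delta^{2K},S^2\Delta^{4K-2})$.

Block $(k,k')$ of $G$ is the Fourier coefficient of $G_{s(x)}$ at $k-k'$. By Parseval's identity,

$$L\|G\|_F^2\le L|\Omega|\int\|G_{s(x)}\|_F^2\,dx\le CJ(\varepsilon).$$

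The two-point bound applies. ∎

For errors larger than a range cell, we use the second-moment method with a random surface that rarely stays near any fixed surface. This is analogous to the unpredictable paths used in [20].

Fix dyadic scales $\lambda_1\le\lambda_0\le1/4$, where $\lambda_1$ is the least power of two with $\lambda_1^\beta\ge1/M$. For a small fixed constant $a>0$, define

$$\varphi(x)=a\sum_Q\lambda_Q^\beta\,\psi\Big(\frac{x-x_Q}{\lambda_Q}\Big)\Big(\zeta_Q+\zeta_Q'\frac{x_1-x_{Q,1}}{\lambda_Q}\Big).$$

The sum is over dyadic squares $Q$ with center $x_Q$ and side $\lambda_Q\le\lambda_0$, and each term is periodized. The coefficients are independent and uniform on $[-1,1]$. Summing over scales gives $|\varphi|_\beta\le Ca$ and $\|\varphi\|_\infty\le Ca\lambda_0^\beta$.

**Lemma 5.** Let $F(z)=M/(1+M^2z^2)$, and let $g$ be a fixed continuous periodic function with $|g|_\beta\le2B$. Suppose $\Theta\ge0$ and $\Theta\lambda^{2-\beta}\le c$ for all dyadic $\lambda\in[\lambda_1,\lambda_0]$. Then

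$$\mathbb E\exp\Big(\Theta\int F(\varphi-g)\,dx\Big)\le\exp(C\Theta\lambda_0^{-\beta}).$$

*Proof.* Put $X=\varphi-g$ and $\gamma=1/(2\beta)$. Let $\mathbb E_\lambda$ denote conditioning on the coefficients of all squares with side larger than $\lambda$. Define

$$\omega_\lambda(x)=\big(\lambda^{\beta-1}/|\partial_1X(x)|\big)^\gamma,\qquad\Psi_\lambda=\mathbb E_\lambda\int(1+\omega_\lambda)F(X)\,dx.$$

Under this conditioning, $(X(x),\partial_1X(x))$ lies in a rectangle with sides $C\lambda^\beta$ and $C\lambda^{\beta-1}$. The two coefficients of the square of side $\lambda$ containing $x$ make its density at most $C\lambda^{1-2\beta}$. Since $\gamma<1$, for $\lambda_1/2\le\lambda\le\lambda_0$ and every realization,

$$\mathbb E_\lambda\big[(1+\omega_\lambda(x))F(X(x))\big]\le C\lambda^{-\beta}\big(1+|X(x)|/\lambda^\beta\big)^{-2}.\tag{10}$$

Now let $\lambda\in[\lambda_1,\lambda_0]$. Split the integral defining $\Psi_{\lambda/2}$ over the squares $Q$ of side $\lambda$, so that $\Psi_{\lambda/2}=\sum_QY_Q$.

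By (F2), a nonzero polynomial $q$ of degree at most $\beta$ satisfies $\int_Q|q|^{-\gamma}\le C|Q|(\sup_Q|q|)^{-\gamma}$. Combining this with (10) and both parts of (F1) gives

$$Y_Q\le C\lambda^{2-\beta}\big(1+\sup_Q|X|/\lambda^\beta\big)^{-\gamma}\le C\lambda^{2-\beta}\min\{1,\omega_\lambda(x)\}.$$

This holds for all $x\in Q$ and all values of the finer coefficients. Since $\beta>1$, we have $\min\{1,\omega_\lambda\}(1+\omega_{\lambda/2})\le2\omega_\lambda\le C(\omega_\lambda-\omega_{\lambda/2})$. Consequently,

$$Y_Q^2\le C\lambda^{2-\beta}\,\mathbb E_{\lambda/2}\int_Q(\omega_\lambda-\omega_{\lambda/2})F(X)\,dx.\tag{11}$$

Under $\mathbb E_\lambda$, the variable $Y_Q$ depends only on the coefficients of $Q$ and its eight neighbors. Grouping squares by their indices modulo four gives 16 classes, each consisting of independent variables. If $u\lambda^{2-\beta}$ is small, then Hölder's inequality, the bound $e^z\le1+z+z^2$ on $[0,1]$, and (11) give

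$$\mathbb E_\lambda e^{u\Psi_{\lambda/2}}\le\prod_Q\big(\mathbb E_\lambda e^{16uY_Q}\big)^{1/16}\le\exp\Big(\sum_Q\mathbb E_\lambda(uY_Q+16u^2Y_Q^2)\Big)\le e^{u\Psi_\lambda}.$$

The coefficients below scale $\lambda_1$ change $X$ by at most $C/M$, so $\int F(X)\,dx\le C_2\Psi_{\lambda_1/2}$. Take $u=C_2\Theta$ and iterate up to $\lambda_0$. Finally, $\Psi_{\lambda_0}\le C\lambda_0^{-\beta}$ by (10). ∎

*Proof of Theorem 1(ii).* By Lemma 3, it suffices to show that $\mathcal R\ge c\varepsilon$ whenever $\varepsilon\ge N^{-\beta}$ and $J\le\kappa$ on $(0,\varepsilon]$, for a small constant $\kappa$. If $\varepsilon\le8^\beta/M$, apply Lemma 4 at $\min(\varepsilon,1/M)$.

Otherwise, let $\lambda_0$ be the largest power of two that is at most $\varepsilon^{1/\beta}/4$. Then $\lambda_0\ge\lambda_1$. From $J(1/M)=n\min(S,S^2)\le\kappa$, we get $KS\le1/2$. With $\Theta=LMN^2/\sigma^4$, it follows that

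$$\Theta\lambda^{2-\beta}=J(\lambda^\beta)\le\kappa\qquad\text{for }\lambda_1\le\lambda\le\lambda_0.$$

Assign an independent fair bit $s_Q$ to each square of side $\lambda_0$. Let all $K$ surfaces have reflectivity one and the common depth

$$h=\varphi+a_0\lambda_0^\beta\sum_Qs_Q\,\psi(2(x-x_Q)/\lambda_0).$$

Choose $a_0$, and then $a$, so that $h\in\mathcal H$ and $\|\varphi\|_\infty\le a_0\lambda_0^\beta/4$. Enlarging the aperture can only reduce $\mathcal R$, so take $\Omega=\{|k|_\infty\le N\}$.

Write the single-look covariance as $\sigma^2(I+R_h)$. Bessel's inequality gives $\|R_h\|\le KS\le1/2$. Moreover, $|\sum_{t<M}e(tz)|^2\le CMF(z)$ for $|z|\le1/2$. Therefore

$$L\operatorname{tr}(R_hR_{h'})\le C\Theta\iint\Phi(v)F\big(h(x)-h'(x-v)\big)\,dx\,dv,$$

where $\Phi(v)=|\Omega|^{-1}|\sum_{k\in\Omega}e(k\cdot v)|^2$ is a probability density.

Let $\mathbb P_s$ be the law of the data given the bits, and let $\mathbb P_\varnothing$ be the law of pure noise. Take $h$ and $h'$ independent given the bits. Gaussian integration gives

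$$\int\Big(\frac{d\mathbb P_s}{d\mathbb P_\varnothing}\Big)^2d\mathbb P_\varnothing=\mathbb E\det(I-R_hR_{h'})^{-L}\le\mathbb E\,e^{2L\operatorname{tr}(R_hR_{h'})}\le e^{C\Theta\lambda_0^{-\beta}}.$$

The last step uses Jensen's inequality in $v$ and then Lemma 5, conditionally on $h'$. The mutual information between the bits and the data is thus at most

$$\max_s\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_\varnothing)\le C\kappa\lambda_0^{-2}.$$

If $\mathcal R<a_0\lambda_0^\beta/16$, then estimates at the centers $x_Q$ recover each bit with error probability at most $1/4$. Fano's inequality then makes the mutual information at least $c\lambda_0^{-2}$. This is a contradiction for small $\kappa$. ∎

## Appendix C: Proof of Theorem 2

Direct substitution gives $J(N^{-\beta})\ge\kappa$, which is the first claim.

For the second, let $\rho\to0$ be chosen below, and set $d=N^{-\beta}\rho^{-3/2}$. Take $K$ surfaces of unit reflectivity whose depths, in units of $d$, are

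$$-\rho,\qquad\rho,\qquad1+a\rho^{3/2}\cos(2\pi(2N+1)x_1),\qquad i\quad(2\le i\le K-2).$$

Here $a$ is a small constant, so the ripple has admissible amplitude $aN^{-\beta}$. Let $\nu$ be the depth measure of Lemma 3, in these units. The second scene consists of $K$ flat surfaces whose depths and reflectivities are the nodes and weights of the $K$-point Gauss quadrature for $\nu$.

*The nodes.* Put $\Pi(z)=\prod_{i=1}^{K-2}(z-i)$ and $P(z)=(z^2-\rho^2)\Pi(z)$. The Gauss nodes are the zeros of $P-q$, where $q$ is the $L^2(\nu)$ projection of $P$ onto polynomials of degree less than $K$.

Let $l_\pm,l_1,\dots,l_{K-2}$ be the Lagrange basis at the zeros of $P$. In particular,

$$l_\pm(z)=\pm\frac{(z\pm\rho)\Pi(z)}{2\rho\,\Pi(\pm\rho)}.$$

On the ripple, $l_\pm=O(\rho^{1/2})$, so the Gram matrix of this basis tends to the identity. The ripple has mean zero and variance $a^2\rho^3/2$. Hence

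$$\langle P,l_\pm\rangle=\pm\alpha\Pi(0)\rho^2+o(\rho^2),\qquad\langle P,l_i\rangle=O(\rho^3),\qquad\alpha=\frac{a^2\Pi'(1)^2}{4\Pi(0)^2}>0.$$

It follows that, locally uniformly in $\zeta$,

$$\rho^{-2}(P-q)(\rho\zeta)\to\Pi(0)(\zeta^2-\alpha\zeta-1).$$

Two nodes are therefore $\rho(\zeta_\pm+o(1))$, where $\zeta_\pm\ne\pm1$ are the roots of this quadratic. Near each integer $1\le i\le K-2$, we have $q(z)=O(\rho|z-i|+\rho^2)$, so the remaining nodes are $i+O(\rho^2)$. The two depth sets are thus at Hausdorff distance at least $cd\rho$.

*The weights.* The weights are the $\nu$-integrals of the Lagrange polynomials at the Gauss nodes. For the distant nodes, they tend to one. For the two close nodes, the distant part of $\nu$ contributes $O(\rho^{1/2})$, and the weights tend to $2|\zeta_\mp|/(\zeta_+-\zeta_-)$. For small $a$ and $\rho$, all weights lie in $[1/2,2]$.

*The divergence.* The Gauss remainder formula bounds the quadrature error for $z\mapsto e(-\tau dz)$, $|\tau|\le K$, by

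$$Cd^{2K}\|P-q\|_{L^2(\nu)}^2\le Cd^{2K}\|P\|_{L^2(\nu)}^2\le Cd^{2K}\rho^3.$$

Since $\sigma=1$, Lemma 3 gives

$$L\|G\|_F^2\le CLN^2d^{4K}\rho^6\le C\kappa N^{2-2\beta}\rho^{6-6K}.$$

Choose $\rho=C_\kappa N^{-(\beta-1)/(3K-3)}$ so that this is at most $1/4$. Then $\rho\to0$ and $d\to0$, so both scenes are admissible for large $N$. The two-point bound yields

$$\mathcal R\ge cd\rho=cN^{-\beta}\rho^{-1/2}=c_\kappa N^{-\beta+(\beta-1)/(6K-6)}.\qquad∎$$
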